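# Forced decay versus nonexistence of minimal norm controls in finite-time impulse stabilization of degenerate singular parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $\partial_ty=(x^\alpha y_x)_x+\mu x^{-\beta}y$ on $(0,1)$, with $0\le\alpha<2$ and a sub-critical or critical potential. Impulses supported in $(0,a)$ act at times converging to $T$ geometrically, with ratio $1/b$. Zouhair, El Guermai and Ouelddris state that, for every $b>1$, this system can be stabilized at the rate $e^{-c/(T-t)}$ and has a null control of minimal $\ell^2$ norm. We show that there are two opposite regimes. Above a threshold $b_+$, every control that steers the state to zero produces this rate at the sampling times. The minimal norm control then exists and, for nonzero data, produces no better rate, up to the value of $c$. Below a threshold $b_-$, stabilization can be arbitrarily slow, and the minimal norm control fails to exist for an open dense set of initial states. The thresholds depend only on $\rho=a^{1-\alpha/2}$, and both equal $1+\frac{\pi}{2}\rho+o(\rho)$ as $\rho\to0$.

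## 1 Introduction

Let $T>0$ and $\omega=(0,a)$ with $0<a<1$. We study the impulse controlled system
$$
\begin{cases}
\partial_ty-(x^\alpha y_x)_x-\dfrac{\mu}{x^\beta}\,y=0, & x\in(0,1),\ t\in(0,T)\setminus\{\tau_k:k\ge0\},\\
y(\tau_k)=y(\tau_k^-)+\mathbf 1_\omega h_k, & k\ge0,\\
y(0)=y_0\in L^2(0,1),
\end{cases}\tag{1.1}
$$
where $h_k\in L^2(\omega)$. For a fixed $b>1$, the sampling times and the impulse times are
$$
t_k=T(1-b^{-k}),\qquad \tau_k=\tfrac12(t_k+t_{k+1}).
$$
We impose the Dirichlet condition at $x=1$. At $x=0$ we take the Friedrichs realization of the operator, which is the usual meaning of the weakly or strongly degenerate boundary condition [16]. With $\mu(\alpha)=(1-\alpha)^2/4$, we assume throughout that $0\le\alpha<2$ and that
$$
0<\beta<2-\alpha,\ \ \mu\in\mathbb R,\qquad\text{or}\qquad \alpha\ne1,\ \ \beta=2-\alpha,\ \ \mu\le\mu(\alpha).\tag{1.2}
$$

Finitely many localized impulses do not give null controllability of the heat equation (Qin and Wang [12]). One impulse reaches any ball around zero, and Phung, Wang and Xu [11] showed that it can be chosen of minimal norm. Following the finite-time stabilization of Coron and Nguyen [3], Buffe and Phung [1] stabilized the degenerate equation with $\mu=0$ by infinitely many impulses. For the heat equation, Burq and Moyano [2] obtained null controls along any sequence of times whose gaps decrease at most geometrically. For controls distributed in time, the regularity of the minimal norm null control was studied by Micu and Zuazua [10].

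The closest work is that of Zouhair, El Guermai and Ouelddris [17]. Their Theorem 1.2 provides a feedback $h_k=\mathcal L_k(y(t_k))$ for (1.1) such that $\|y(t)\|\le Ce^{-c/(T-t)}\|y_0\|$. Their Theorem 4.3 states that the problem
$$
(\mathcal P)\qquad \text{minimize }\sum_{k\ge0}\|h_k\|^2\ \text{ over }\ \mathcal F_{ad}(y_0)=\Big\{h\in\ell^2(L^2(\omega)):\ \lim_{t\to T^-}\|y(t)\|=0\Big\}
$$
has a unique solution.

The results of [1, 2, 17] on sequences of impulses construct particular stabilizing controls. We examine all of them, in order to decide how far the two statements of [17] can be taken.

**Definition 1.1.** System (1.1) has the *forced decay property* if there are $C,c>0$ such that, whenever $\sup_j\|h_j\|<\infty$ and $y(t)\to0$ in $L^2(a,1)$ as $t\to T^-$,
$$
\|y(t_k)\|_{L^2(0,1)}\le C\,e^{-c/(T-t_k)}\Big(\|y_0\|+\sup_j\|h_j\|\Big)\qquad\text{for all }k\ge0.\tag{1.3}
$$

Convergence to zero is assumed only outside $\omega$. Both assumptions hold for every trajectory that tends to zero in $L^2(0,1)$.

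**Theorem 1.2.** *There are functions $b_\pm:(0,1)\to(1,\infty)$ and absolute constants $c_0,C_0>0$ with*
$$
\max\Big\{1+\frac\rho2,\ \frac{c_0}{1-\rho}\Big\}\le b_-(\rho)\le b_+(\rho)\le\frac{C_0}{(1-\rho)^3},\qquad
\lim_{\rho\to0}\frac{b_\pm(\rho)-1}{\rho}=\frac\pi2,\tag{1.4}
$$
*such that the following holds under (1.2), for every $T>0$ and $a\in(0,1)$, with $\rho=a^{1-\alpha/2}$.*

*(i) If $b>b_+(\rho)$, then (1.1) has the forced decay property, and $(\mathcal P)$ has a unique solution for every $y_0$.*

*(ii) If $1<b<b_-(\rho)$, then $\mathcal F_{ad}(y_0)$ is nonempty for every $y_0$, but the states $y_0$ for which $(\mathcal P)$ has a solution lie in a closed subspace of infinite codimension. Moreover, for every $y_0$ and every positive sequence $\varepsilon_k\to0$, some $h\in\mathcal F_{ad}(y_0)$ gives $\limsup_k\|y(t_k)\|/\varepsilon_k=\infty$.*

The next lower bound shows that the rate in (1.3) is optimal up to the constant $c$.

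**Theorem 1.3.** *Assume (1.2) and let $b>1$. There is $C>0$ such that, if $y_0\neq0$ and $(\mathcal P)$ has a solution, then the optimal state satisfies $\|y^*(t)\|\ge e^{-C/(T-t)}$ for all $t$ close enough to $T$.*

**Remark 1.** Part (ii) disproves the existence assertion of [17, Theorem 4.3] in the generality in which it is stated. The argument given there takes $\mathcal F_{ad}$ to be weakly closed, and this fails for $b<b_-$. The heat equation with $a=1/2$ and $b=6/5$ is already a counterexample. By (1.4), existence also fails for any prescribed $b$ once $a$ is close to $1$ or $\alpha$ is close to $2$.

Part (i) is a gap theorem, suggested by Ostrowski's overconvergence theorem for lacunary power series [15]. Part (ii) rests on an observability inequality that bounds a solution near $x=0$, integrated over all times, by its values on $\omega$ at the impulse times. The constant $\pi/2$ arises separately in the two proofs. We do not prove that $b_-=b_+$ for fixed $\rho$.

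Section 2 contains the functional setting and the basic null controls. Section 3 proves forced decay. Section 4 treats the minimal norm problem and completes the proofs of both theorems.

## 2 Functional setting

Put $\varkappa=1-\alpha/2$, $z=x^\varkappa$, $\tilde t=\varkappa^2t$ and $y=\sqrt\varkappa\,x^{-\alpha/4}e^{\delta\tilde t}\,\tilde y$. After the tildes are dropped, the equation becomes $\partial_ty+Hy=0$ in $L^2(0,1)$, with
$$
H=-\partial_z^2+\frac{\nu^2-1/4}{z^2}+q(z).
$$
If $\beta=2-\alpha$, then $\nu=\sqrt{\mu(\alpha)-\mu}/\varkappa$ and $q=\delta$. Otherwise $\nu=\sqrt{\mu(\alpha)}/\varkappa$ and $q=\delta-\mu\varkappa^{-2}z^{-\beta/\varkappa}$, where $\beta/\varkappa<2$. We fix $\delta\ge0$ so that $H\ge1$.

The ratio $b$ is unchanged, and the control region is now $\omega=(0,\rho)$. Norms of states change by factors bounded above and below. The cost in $(\mathcal P)$ becomes $\|h\|^2=(h,h)$, where
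$$
(p,h)=\sum_k\gamma_k\langle p_k,h_k\rangle,\qquad \gamma_k=e^{2\delta\tau_k}\in[1,e^{2\delta T}].
$$
We work in these variables from now on. Functions on $\omega$ are extended by zero, and $\|\cdot\|_\omega$ is the norm of $L^2(\omega)$. We set
$$
D=1-\rho,\qquad s_k=T-\tau_k=s_0b^{-k},\qquad d_k=\tau_{k+1}-\tau_k=(b-1)s_{k+1}.
$$
Constants $C,c>0$ may depend on the parameters of the system unless they are called absolute. They do not depend on $k$ or on time.

We write the spectral parameter as $\lambda=\xi^2$ with $\xi=u+iv$, taking $u\ge0$ when $\lambda$ is given. Since $z(1-\log z)q\in L^1(0,1)$, the results of [8, Lemma 2.2, Theorems 2.4 and 2.5] apply. The spectrum of $H$ consists of simple eigenvalues $\lambda_j\sim\pi^2j^2$. There is a solution $\phi(z,\lambda)$ of $H\phi=\lambda\phi$, entire in $\lambda$ and real for real $\lambda$, which satisfies the boundary condition at $0$ and the estimates
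$$
|\phi(z,\lambda)|\le Ce^{z|v|}\quad(0<z\le1),\qquad |\partial_z\phi(z,\lambda)|\le C_r(1+|\xi|)e^{z|v|}\quad(0<r\le z\le1).\tag{2.1}
$$
Moreover, as $|\xi|\to\infty$, uniformly for $z\in[\frac12,1]$,
$$
\phi(z,\lambda)=\xi^{-\nu-1/2}\Big(\cos\big(\xi z-\tfrac{\pi\nu}2-\tfrac\pi4\big)+o(e^{z|v|})\Big).\tag{2.2}
$$
The eigenvalues are the zeros of $\Delta(\lambda)=\phi(1,\lambda)$. We denote the normalized eigenfunctions by $\phi_j$ and put $\widehat f(\lambda)=\int_0^1f\,\phi(\cdot,\lambda)\,dz$. By (2.2),
$$
|\langle f,\phi_j\rangle|\le C\lambda_j^{\nu/2+1/4}|\widehat f(\lambda_j)|.\tag{2.3}
$$

Let $w(z,\lambda)$ be the solution of the same equation with $w(1)=0$ and $w'(1)=-1$. On each interval $[r,1]$ with $r>0$ the potential is bounded, and the usual Volterra iteration gives
$$
|w|\le C(1-z)e^{(1-z)|v|},\qquad w=\frac{\sin\xi(1-z)}{\xi}+O\big(|\xi|^{-2}e^{(1-z)|v|}\big).\tag{2.4}
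$$

Finally, if $\psi(s)=e^{-sH}f$ and $\chi$ is a real Lipschitz function, positivity of the form of $H$ gives
$$
\frac{d}{ds}\|\chi\psi\|^2\le2\|\chi'\psi\|^2.\tag{2.5}
$$
Exponential weights then yield the Davies–Gaffney estimate $\|\mathbf 1_Ie^{-sH}\mathbf 1_{I'}\|\le e^{-\operatorname{dist}(I,I')^2/4s}$. This estimate implies that $\cos(t\sqrt H)$ propagates at speed at most one [14]. Hence, by the Paley–Wiener theorem, every entire function $E$ with $|E(\xi^2)|\le Me^{d|v|}$ satisfies
$$
\|E(H)f\|_{L^2(0,r)}\le M\|f\|_{L^2(0,r+d)}.\tag{2.6}
$$

### 2.1 Impulsive null controllability

We need a spectral inequality whose exponent is small when $D$ is small.

**Lemma 2.1.** *There is $\kappa=\kappa(\rho)>0$ such that $\|f\|\le Ce^{\kappa N}\|f\|_\omega$ for all $N>0$ and $f\in\operatorname{span}\{\phi_j:\lambda_j\le N^2\}$. If $D\le1/4$, one can take $\kappa=C_1D$ with $C_1$ absolute.*

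*Proof.* Let $m=\min\{D,\rho/3\}$ and $R=D+2m<1$. The potential is holomorphic in $|z-1|<1$, so Gronwall's lemma along radii gives $|w(z,\lambda)|\le Ce^{R|\xi|}$ for $|z-1|\le R$. By (2.4), $\phi_j$ equals $w(\cdot,\lambda_j)$ times a factor $O(\sqrt{\lambda_j})$. Therefore $F(z)=\int_\rho^zf$ is holomorphic and bounded by $Ce^{2RN}\|f\|$ in this disc. It is bounded by $\|f\|_\omega$ on $[\rho-m,\rho]$.

The two-constants theorem, followed by Cauchy's estimate in $|z-1|\le D+m$, gives
$$
\sup_{[\rho,1]}|f|\le C\|f\|_\omega^{\vartheta}\big(e^{2RN}\|f\|\big)^{1-\vartheta},
$$
where $\vartheta\in(0,1)$ depends only on $m/D$. The same bound then holds for $\|f\|$, and we take $\kappa=2R/\vartheta$. If $D\le1/4$, then $m=D$. ∎

For $h\in\ell^1(L^2(\omega))$ put $\mathcal Rh=\sum_je^{-s_jH}h_j$. For such $h$, the state $y(t)$ converges to $e^{-TH}y_0+\mathcal Rh$. Set
$$
N_k=\frac{2\kappa b}{d_k},\qquad K_k=e^{\kappa N_k},\qquad\text{so that}\qquad e^{-d_kN_k^2}=K_{k+1}^{-2}.
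$$
The next lemma is the Lebeau–Robbiano iteration [9] in impulsive form; compare [1, 2].

**Lemma 2.2.** *For each $k\ge0$ there is a linear map $f\mapsto h^{k,f}$, with $h^{k,f}_j=0$ for $j<k$, such that the trajectory issued from $y(\tau_k^-)=f$ satisfies*
$$
\|h^{k,f}_k\|\le CK_k\|f\|,\qquad \|h^{k,f}_j\|+\|y(\tau_j^-)\|\le CK_kK_j^{-1}\|f\|\quad(j>k).
$$
*In particular, $\mathcal Rh^{k,f}=-e^{-s_kH}f$.*

*Proof.* At time $\tau_j$, choose the impulse of least norm that cancels all modes with eigenvalue at most $N_j^2$. Put $X_j=K_j\|y(\tau_j^-)\|$. By Lemma 2.1 and duality, this impulse has norm at most $CX_j$. The remaining modes are damped by the factor $K_{j+1}^{-2}$ before $\tau_{j+1}$, so $X_{j+1}\le CK_{j+1}^{-1}X_j$. All but finitely many of the factors $CK_{j+1}^{-1}$ are less than one, and the estimates follow. ∎

Let $\mathcal N=\mathcal F_{ad}(0)$, and let $h^0$ be the control $h^{0,f}$ with $f=e^{-\tau_0H}y_0$. Then $\mathcal F_{ad}(y_0)=h^0+\mathcal N$. Consequently,
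$$
h^*\text{ solves }(\mathcal P)\iff h^*\in\mathcal F_{ad}(y_0)\cap\mathcal N^\perp.\tag{2.7}
$$
There is at most one solution, and there is one if $\mathcal N$ is closed.

**Lemma 2.3.** *To each $p\in\mathcal N^\perp$ there correspond adjoint states $\psi_k\in L^2(0,1)$ such that*
$$
\psi_k=e^{-d_kH}\psi_{k+1},\qquad\mathbf 1_\omega\psi_k=\gamma_kp_k,\qquad\|\psi_k\|\le CK_k\|p\|,
$$
*and*
$$
\langle\psi_k,f\rangle=(p,h)\quad\text{whenever }h\in\ell^1\text{ and }\mathcal Rh=e^{-s_kH}f.\tag{2.8}
$$

*Proof.* Define $\psi_k$ by $\langle\psi_k,f\rangle=-(p,h^{k,f})$. The norm bound follows from Lemma 2.2. If $h$ is as in (2.8), then $h+h^{k,f}\in\mathcal N$, which proves (2.8). The first identity follows because $e^{-s_kH}f=e^{-s_{k+1}H}e^{-d_kH}f$. For the second, take $f\in L^2(\omega)$ and let $h$ be the single impulse $f$ at time $\tau_k$. ∎

## 3 Finite time stabilization with forced decay

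Let $\mathcal T$ be the set of trajectories with $y_0=0$, $\sup_k\|h_k\|\le1$ and $y(t)\to0$ in $L^2(\rho,1)$. They satisfy $\|y(t)\|\le k+1$ for $t<\tau_{k+1}$, and hence $\int_0^T\|y(t)\|\,dt\le C$. We first estimate them outside $\omega$.

**Lemma 3.1.** *Let $\rho<\rho'<1$ and $D'=1-\rho'$. For $y\in\mathcal T$, $0<s\le T$ and $\rho'\le z\le1$,*
$$
|y(T-s,z)|\le C(1-z)\exp\Big(-\frac{D'^2-(1-z)^2}{4s}\Big).
$$
*In particular, $|\partial_zy(T-s,1)|\le Ce^{-D'^2/4s}$.*

*Proof.* Let $Y(\lambda)=\int_0^Te^{-\lambda s}y(T-s)\,ds$, restricted to $(\rho,1)$. This function is entire and is bounded in $L^2(\rho,1)$ for $\operatorname{Re}\lambda\ge0$.

Test the equation against smooth functions that vanish near $[0,\rho]$ and at $z=1$. Neither the impulses nor the endpoints in time contribute. Hence $Y$ solves $HY=\lambda Y$ on $(\rho,1)$ and vanishes at $1$. Thus $Y=\Theta(\lambda)w(\cdot,\lambda)$ with $\Theta$ entire.

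By (2.4), $\|w(\cdot,\lambda)\|_{L^2(\rho,1)}\ge c(1+|\xi|)^{-3/2}e^{D|v|}$. Therefore $|\Theta|\le C|1+\lambda|e^{-D|v|}$ for $\operatorname{Re}\lambda\ge0$. On the imaginary axis we have $u=|v|$. The Phragmén–Lindelöf principle, applied to $\Theta e^{D\xi}/(1+\lambda)$, now gives $|\Theta|\le C|1+\lambda|e^{-Du}$ in the right half-plane. Since $u\ge|\xi|/\sqrt2$ there,
$$
|Y(\lambda,z)|\le C(1-z)\,|1+\lambda|^{-2}\,e^{-D'u+(1-z)|v|}.
$$
Put $A=(D'^2-(1-z)^2)^{1/2}$. On the line $\operatorname{Re}\lambda=u^2-v^2=\sigma^2$ we have $D'u-(1-z)|v|\ge\sigma A$. Inverting the Laplace transform along this line, with $\sigma=A/2s$, proves the lemma. ∎

**Lemma 3.2.** *Suppose that there are $0\le\sigma<\frac{b-1}{b+1}$ and $c>0$ such that, for all large $k$ and all $y\in\mathcal T$,*
$$
|\widehat y(\tau_k+\sigma s_k,\lambda)|\le e^{-c/s_k}\qquad\text{for }0\le\lambda\le c/s_k^2.
$$
*Then the forced decay property holds.*

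*Proof.* By (2.3), the part of $y(\tau_k+\sigma s_k)$ with eigenvalues at most $c/s_k^2$ is exponentially small in $1/s_k$. The remaining part has norm at most $k+1$. Since $t_{k+1}-\tau_k=\frac{b-1}{b+1}s_k$, that part is damped by a factor $e^{-c'/s_k}$ before $t_{k+1}$. This proves (1.3) on $\mathcal T$. In general, subtract the trajectory controlled by $h^0$, which satisfies (1.3) by Lemma 2.2, and normalize. ∎

We use standard facts on subharmonic functions [6, §4.1], [13]. Let $F_k$ be holomorphic functions of $\xi$ depending on $y\in\mathcal T$, with $s_k\log|F_k|$ locally bounded above, uniformly in $k$ and $y$. Denote by $[F]$ the upper semicontinuous regularization of
$$
\limsup_{k\to\infty}\ \sup_{y\in\mathcal T}\ s_k\log|F_k(\xi)|.
$$
It is subharmonic or identically $-\infty$, and it equals this upper limit almost everywhere. By Hartogs' lemma, $[F](0)<0$ implies that $|F_k|\le e^{-c/s_k}$ in a fixed neighbourhood of $0$, for all large $k$ and all $y\in\mathcal T$.

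We write $Z(\xi)=\max\{-\operatorname{Re}\xi^2,0\}$. On the circle $|\xi|=R$, the mean of $|v|$ is $2R/\pi$ and the mean of $Z$ is $R^2/\pi$.

**Proposition 3.3.** *There is an absolute constant $C_0$ such that the forced decay property holds if $b\ge C_0D^{-3}$.*

*Proof.* Assume $b\ge4$. The function $g(\zeta)=\partial_z\big(e^{-\zeta s_kH}y(\tau_k)\big)(1)$ is holomorphic in $\operatorname{Re}\zeta>1/8$ and is bounded there by $M_k=C(k+1)/s_k$. On $I=[1-2/b,\,1-1/b]$, Lemma 3.1 with $D'=D/2$ gives $|g|\le Ce^{-D^2b/32s_k}$.

In this half-plane, the Green potential of normalized length on $I$ is at most $C\log b$ everywhere and at least $c$ on $[\frac14,\frac12]$, with absolute constants. Hence the harmonic measure of $I$ is at least $c/\log b$ on $[\frac14,\frac12]$. Since $b/\log b\ge b^{2/3}/3$, a large absolute $C_0$ ensures
$$
|\partial_zy(t,1)|\le M_ke^{-36/s_k}\qquad\text{for }\tau_k+s_k/4\le t\le\tau_k+s_k/2.
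$$

Let $F_k(\xi)=\widehat y(\tau_k+s_k/4,\,\xi^2/s_k^2)$. By (2.1), $[F]\le|v|$. Between impulses, Green's formula gives
$$
\partial_t\widehat y=-\lambda\widehat y+\Delta(\lambda)\,\partial_zy(t,1).
$$
For $\operatorname{Re}\lambda\le0$, integrate this identity backward from $\tau_k+s_k/2$. We obtain $[F]\le|v|-\min\{Z/4,36\}$ on $\mathbb C$. Taking the mean over $|\xi|=12$ gives $[F](0)\le(24-36)/\pi<0$. Lemma 3.2 applies with $\sigma=1/4$. ∎

**Proposition 3.4.** *For each $\varepsilon>0$ there is $\rho_\varepsilon>0$, depending only on $\varepsilon$, such that the forced decay property holds if $\rho\le\rho_\varepsilon$ and $b-1\ge(\frac\pi2+\varepsilon)\rho$.*

*Proof.* Fix $\eta\in(0,\frac1{10})$ with $(1+2\varepsilon/\pi)(1-4\eta)>1$. Let $v_0=\frac12-2\eta$, and let $S$ be the strip $|v|<v_0$. Assume $\rho<\eta^2/4$. Choose a smooth function $\chi$, equal to $1$ on $[0,\eta]$ and supported in $[0,2\eta)$. Define
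$$
F_k(\xi)=\int_0^1\chi\,y(\tau_k)\,\phi(\cdot,\xi^2/s_k^2)\,dz,\qquad G_k(\xi)=\widehat{h_k}(\xi^2/s_k^2),\qquad V=[F],\qquad U=[G].
$$

*Step 1: a recurrence.* Let $\rho<\rho'<\eta^2/4$. For $t\ge\tau_k$, $\rho'\le z\le2\eta$ and $\xi\in S$, Lemma 3.1 gives
$$
|y(t,z)|\,e^{z|v|/s_k}\le C\exp\Big(\frac{\rho'|v|-\eta(z-\rho')}{s_k}\Big).\tag{3.1}
$$
Letting $\rho'\downarrow\rho$, we find $V\le\rho|v|$ in $S$. Also $U\le\rho|v|$ in $\mathbb C$, and $U$ is even.

On the support of $\chi'$, the right side of (3.1) is at most $Ce^{-\eta^2/2s_k}$. Test the equation on $(\tau_k,\tau_{k+1})$ against $\chi\phi$, using $H(\chi\phi)=\lambda\chi\phi-\chi''\phi-2\chi'\partial_z\phi$. With $\theta=1-1/b$, this gives
$$
e^{-\theta\xi^2/s_k}F_k(\xi)-F_{k+1}(\xi/b)+G_{k+1}(\xi/b)=R_k(\xi),\qquad [R]\le-\tfrac12\eta^2+\theta Z\ \text{ in }S.\tag{3.2}
$$

By Lemma 3.1, $(1-\chi)y(\tau_k)$ is exponentially small in $1/s_k$. Thus Lemma 3.2 with $\sigma=0$ applies whenever $V(0)<0$. If forced decay fails, we therefore have $V(0)=0$.

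By (3.2), $V\le\rho|v|-\theta Z$ for $|\xi|\le\eta/2$. Taking the mean over $|\xi|=\eta/2$, we see that $V(0)=0$ forces $\theta\le4\rho/\eta$.

*Step 2: the limit $\rho\to0$.* Suppose that the proposition fails along a sequence of systems with $\rho_i\to0$. By Step 1, $b_i\to1$, and we may assume that $\theta_i/\rho_i\to\sigma\in[\frac\pi2+\varepsilon,\infty)$.

The functions $V_i/\rho_i$ are bounded above by $|v|$ and vanish at $0$. By [6, Theorem 4.1.9], a subsequence converges in $L^1_{loc}(S)$ to a subharmonic function $V_\infty\le|v|$ with $V_\infty(0)=0$. The dilates $b_iV_i(\cdot/b_i)/\rho_i$ have the same limit. Similarly, $b_iU_i(\cdot/b_i)/\rho_i$ converges to an even function $U_\infty\le|v|$ on $\mathbb C$, which is subharmonic or identically $-\infty$. We may assume that all these convergences hold almost everywhere.

After division by $\rho_i$, the exponents of the three terms on the left of (3.2) converge to
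$$
V_\infty-\sigma\operatorname{Re}\xi^2,\qquad V_\infty,\qquad U_\infty,
$$
while the exponent of $R_k$ tends to $-\infty$. Hence each of these three functions is almost everywhere at most the maximum of the other two. The first two differ almost everywhere, so the third is their maximum:
$$
U_\infty=V_\infty+\sigma Z\quad\text{in }S.\tag{3.3}
$$
Both sides are subharmonic, so equality holds everywhere in $S$. In particular, $U_\infty(0)=0$.

*Step 3: the mass on the diagonals.* The Riesz measure of $Z$ is $\pi^{-1}r\,dr$ on each half-diagonal, where $r=|\xi|$. By (3.3), the Riesz measure of $U_\infty$ dominates $\sigma\pi^{-1}r\,dr$ there for $r<\sqrt2v_0$.

In the upper half-plane, $v-U_\infty$ is nonnegative and superharmonic, so it dominates its Green potential. For $\zeta=re^{i\pi/4}$ or $\zeta=re^{3i\pi/4}$,
$$
\frac1v\log\Big|\frac{\xi-\bar\zeta}{\xi-\zeta}\Big|\longrightarrow\frac{\sqrt2}{r}\qquad\text{as }\xi\to0,\ v>0.
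$$
Fatou's lemma gives
$$
\liminf_{\xi\to0,\ v>0}\frac{v-U_\infty(\xi)}{v}\ge2\int_0^{\sqrt2v_0}\frac{\sqrt2}{r}\,\frac{\sigma r}{\pi}\,dr=\frac{2\sigma}{\pi}(1-4\eta)>1.
$$
Since $U_\infty$ is even, it follows that $U_\infty\le-c|v|$ near $0$. The sub-mean value inequality then gives $U_\infty(0)<0$, a contradiction. ∎

## 4 Nonexistence of the minimal norm impulse control

### 4.1 An observability inequality

In this subsection $\psi(s)=e^{-sH}g$, where $g$ is a finite sum of eigenfunctions. Constants do not depend on $g$. For $0<r<\rho$, set
$$
P=\int_0^\infty\|\psi(s)\|_{L^2(0,r)}\,ds,\qquad \mathcal O=\Big(\sum_{k\ge0}s_k\|\psi(s_k)\|_\omega^2\Big)^{1/2}.
$$
Our aim is the inequality
$$
P\le C\,\mathcal O.\tag{4.1}
$$
Its left side carries no weight vanishing at $s=0$, which distinguishes it from the usual observability estimates.

Let $\Gamma_s$ be the boundary of the region $\{\xi^2:\ |v|\le\min(u,1/2s)\}$. It consists of the imaginary segment $|\lambda|\le1/2s^2$ and two branches on which $|v|=1/2s$. For $s\le1$,
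$$
\int_{\Gamma_s}e^{-s(u-|v|)^2/2}\,|d\lambda|\le Cs^{-2}.\tag{4.2}
$$
The next lemma uses the Blaschke product of the spectrum, as in the moment method [5]. Related weighted estimates for the heat equation were obtained by Dardé and Ervedoza [4].

**Lemma 4.1.** *Let $s$ be small, and let $M$ be an entire function that is $O(e^{s\operatorname{Re}\lambda/2})$ in the region bounded by $\Gamma_s$. Then, with $C$ independent of $M$,*
$$
|(M(H)\psi(s))(z)|\le CP\,e^{z/2s}\int_{\Gamma_s}|M(\lambda)|\,e^{-s(u-|v|)^2}\,|d\lambda|\qquad(r\le z\le1).
$$

*Proof.* Let $R(\lambda)$ be the restriction of $(H-\lambda)^{-1}g$ to $(0,r)$. On the imaginary axis it is the restriction of $\int_0^\infty e^{\lambda t}\psi(t)\,dt$, so its norm is at most $P$ there.

By Hadamard's theorem, $B(\lambda)=\Delta(\lambda)/\Delta(-\lambda)$ is the Blaschke product of the right half-plane with zeros $\lambda_j$. The maximum principle, applied to $BR$, gives $\|R\|\le P/|B|$ for $\operatorname{Re}\lambda\ge0$. We have $|B|=1$ on the imaginary axis. On the branches of $\Gamma_s$, (2.2) gives $|B|^{-1}\le Ce^{u-|v|}$. Since $2s|v|=1$ on the branches, it follows that
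$$
|e^{-s\lambda}|\,\|R(\lambda)\|\le CP\,e^{-s(u-|v|)^2}\quad\text{on }\Gamma_s.\tag{4.3}
$$

Let $\mathsf C(z,\zeta,\lambda)$ and $\mathsf S(z,\zeta,\lambda)$ be the solutions of $Hf=\lambda f$ with Cauchy data $(1,0)$ and $(0,1)$ at $z=\zeta$. Then $\partial_\zeta\mathsf S=-\mathsf C$. Fix $\chi\in C_c^\infty(r/2,r)$ with integral one. Averaging the identity $f(z)=\mathsf Cf(\zeta)+\mathsf Sf'(\zeta)$ against $\chi(\zeta)$, we see that every solution satisfies
$$
f(z)=\int_0^r\mathsf K(z,\zeta,\lambda)f(\zeta)\,d\zeta,\qquad \mathsf K=2\chi\mathsf C-\chi'\mathsf S.
$$
The kernel is entire in $\lambda$, and $|\mathsf K|\le Ce^{z|v|}$. By the residue theorem, with the appropriate orientation,
$$
(M(H)\psi(s))(z)=\frac1{2\pi i}\int_{\Gamma_s}M(\lambda)e^{-s\lambda}\int_0^r\mathsf K(z,\zeta,\lambda)R(\lambda)(\zeta)\,d\zeta\,d\lambda.
$$
The result follows from (4.3) and $|v|\le1/2s$. ∎

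The sharp constant comes from the following approximation result. Its first step uses the classical construction of a multiplier by discretizing a density of zeros [7].

**Lemma 4.2.** *Let $m>2\sqrt2/\pi$ and $\varepsilon>0$. There are $J,n_0,\delta_0>0$ with the following property. For every real $n\ge n_0$ and every sequence $(x_j)_{j\in\mathbb Z}$ with $\frac14\le x_{j+1}-x_j\le1$, there are entire functions $E_j$ such that $|E_j(\xi^2)|\le e^{\varepsilon n+mn|v|}$ on $\mathbb C$ and*
$$
\Big|1-\sum_{|x_j|\le J}E_j(\lambda)e^{-nx_j\lambda}\Big|\le e^{-n}\qquad\text{whenever }\operatorname{dist}(\lambda,[-i,i])\le\delta_0.
$$

*Proof.* Choose $R\in(1,2)$ and $m_1$ with $2\sqrt2R^2/\pi<m_1<m$. Put
$$
\theta_k=\frac{(2k+1)\pi}{nR},\qquad \mathcal I=\{k\in\mathbb Z:\ |\theta_k|\le R^2\}.
$$
All error terms refer to $n\to\infty$ and are uniform in $(x_j)$.

*Step 1: a multiplier.* We construct an entire function $E$ that vanishes at $i\theta_k$ for $k\in\mathcal I$ and satisfies
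$$
|E(\xi^2)|\le e^{o(n)+mn|v|}\ \text{ on }\mathbb C,\qquad \Big|\frac{E(i\tau)}{\cos(nR\tau/2)}\Big|\ge e^{-o(n)}\ \text{ for }\tau\in[-R,R].\tag{4.4}
$$
For $k\ge0$ let $r_k=\sqrt{\theta_k}$ and $\zeta_k=r_ke^{i\pi/4}$. Define $Q$ and $\mathsf n$ by $\mathsf n(0)=0$ and
$$
Q(\xi)=\prod_{r_k\le R}\Big(1-\frac\xi{\bar\zeta_k}\Big)\Big(1+\frac\xi{\zeta_k}\Big),\qquad
\pi\,\mathsf n'(t)=m_1n-2\sum_{r_k\le R}\frac{\sqrt2\,r_k(t^2+r_k^2)}{t^4+r_k^4}.
$$
Uniformly in $t$, the summand is $O(1/r_k)$ and its derivative with respect to $r_k$ is $O(1/r_k^2)$. The Riemann sums therefore converge uniformly in $t$, and
$$
\frac{\pi\,\mathsf n'(t)}{n}=m_1-\frac{2\sqrt2R}{\pi}\int_0^R\frac{\varrho^2(t^2+\varrho^2)}{t^4+\varrho^4}\,d\varrho+o(1).
$$
For $t\ge0$, the integral equals
$$
R+\frac{t}{2\sqrt2}\log\frac{R^2-\sqrt2Rt+t^2}{R^2+\sqrt2Rt+t^2}\le R.
$$
Thus $cn\le\mathsf n'\le m_1n$ for large $n$. Let $\mathsf n(a_j)=j$ for $j\ge1$, and put $E_0(\lambda)=\prod_j(1-\lambda/a_j^2)$.

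The summand in $\pi\mathsf n'$ is $\pi$ times the sum of the Poisson kernels at $\zeta_k$ and $-\bar\zeta_k$. Hence, for $v\ge0$,
$$
\int_0^\infty\log|1-\xi^2/t^2|\,d\mathsf n(t)=m_1nv-2\log|Q(\xi)|.
$$
After an integration by parts, replacing $\mathsf n$ by its integer part changes this integral by at most
$$
\int_0^\infty\min(1,m_1nt)\,\frac{2|\xi|^2}{t\,|t^2-\xi^2|}\,dt.
$$
Splitting at $|\xi|/2$ and $2|\xi|$, we find an integer $L$, independent of $n$, such that
$$
\big|\log|E_0(\xi^2)|-m_1nv+2\log|Q(\xi)|\big|\le L\log(2+n|\xi|)\qquad\text{if }v\ge\min(1/n,|\xi|/2).\tag{4.5}
$$

Define
$$
E(\xi^2)=\Big(\frac{\sin\xi}{\xi}\Big)^LQ(\xi)Q(-\xi)E_0(\xi^2).
$$
It has the required zeros, since $Q(\xi)Q(-\xi)=\prod_{r_k\le R}(1+\xi^4/r_k^4)$. In the upper half-plane we have $|Q(-\xi)|\le|Q(\xi)|$. So (4.5) gives the first bound in (4.4) for $v\ge1/n$. Evenness and the Phragmén–Lindelöf principle in $|v|\le1/n$ extend it to $\mathbb C$.

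For the second bound it suffices, by symmetry, to take $\tau=t^2$ and $\xi=te^{i\pi/4}$ with $0\le t\le\sqrt R$. We have
$$
|Q(\xi)|^2=\prod_{r_k\le R}\Big(1+\frac t{r_k}\Big)^2\Big(1+\frac{t^2}{r_k^2}\Big),\qquad \cos\frac{nR\tau}2=\prod_{k\ge0}\Big(1-\frac{t^4}{r_k^4}\Big).
$$
The factors of the cosine with $r_k\le R$ cancel $Q(\xi)Q(-\xi)$. Compare the remaining monotone sums of logarithms with integrals, and use $\int_0^\infty\log|1-t^4/\varrho^4|\,\varrho\,d\varrho=0$. Uniformly in $t$, this gives
$$
\frac1n\log\Big|\frac{E(i\tau)}{\cos(nR\tau/2)}\Big|=\frac{m_1t}{\sqrt2}-\frac R\pi\int_0^R\varrho\log\frac{\varrho+t}{|\varrho-t|}\,d\varrho+o(1).
$$
The last integral equals $Rt+\frac{R^2-t^2}{2}\log\frac{R+t}{R-t}$, which is at most $2Rt$. The choice of $m_1$ now proves (4.4).

*Step 2: an exact expansion.* We claim that every $f\in L^2(-R,R)$ can be written as
$$
f(\tau)=\sum_{j\in\mathbb Z}\sum_{k\in\mathcal I}c_{jk}\,e^{-inx_j\tau}\,\frac{1+e^{-inR\tau}}{in(\tau-\theta_k)},\qquad\|c\|_{\ell^2}\le C\sqrt n\,\|f\|.\tag{4.6}
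$$
Extend $f$ by zero and write $f(\tau)=\int G(x)e^{-in\tau x}dx$. Then $\|G^{(l)}\|\le(nR)^l\|G\|$ for all $l$. Choose a nonnegative smooth partition of unity $(\chi_j)$, with $\chi_j$ supported in $I_j=(x_j,x_j+R)$ and with derivatives bounded uniformly in $j$. This is possible because the gaps are at most $1<R$.

Expand $\chi_jG$ in the orthogonal basis $e^{in\theta_k(x-x_j)}$ of $L^2(I_j)$, and keep the terms with $k\in\mathcal I$. The discarded part has norm at most $(nR^2)^{-l}\|(\chi_jG)^{(l)}\|$. The intervals $I_j$ have bounded overlap, so the sum of the discarded parts has norm at most $CR^{-l}(1+o(1))\|G\|$, with $C$ independent of $l$. For a fixed large $l$, this is at most $\|G\|/2$.

Taking Fourier transforms, we obtain a sum of the form (4.6) that approximates $f$ with error at most $\|f\|/2$. Iteration proves the claim.

Apply (4.6) to $f(\tau)=(1+e^{-inR\tau})/E(i\tau)$, whose norm is at most $e^{o(n)}$ by (4.4). Define the entire functions
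$$
F_j(\lambda)=\sum_{k\in\mathcal I}c_{jk}\frac{E(\lambda)}{n(\lambda-i\theta_k)},\qquad\text{and put}\qquad S(\tau)=\sum_jF_j(i\tau)e^{-inx_j\tau}.
$$
Then $S=1$ almost everywhere on $(-R,R)$.

As a function of $\xi$, each quotient in $F_j$ has exponential type at most $mn$ and is bounded by $e^{o(n)}$ on $\mathbb R$. Hence the quotients, and also $F_j(\xi^2)$, are bounded by $e^{o(n)+mn|v|}$ on $\mathbb C$. Since the frequencies $nx_j$ are separated, the series $S$ converges in $L^2_{loc}(\mathbb R)$. Its partial sums have norm at most $e^{o(n)+mn\sqrt{|\tau|+1}}$ on $(\tau,\tau+1)$.

*Step 3: truncation.* Let $W(\tau)=\sqrt{An/\pi}\,e^{-An\tau^2}$ and
$$
E_j(\lambda)=\int_{\mathbb R}W(\tau)e^{-inx_j\tau}F_j(\lambda+i\tau)\,d\tau.
$$
We have $|\operatorname{Im}\sqrt{\lambda+i\tau}|\le|v|+\sqrt{|\tau|}$. So the required bound on $E_j$ holds if $A$ is a sufficiently large constant.

Shifting the contour and summing over $j$ gives
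$$
\sum_jE_j(\lambda)e^{-nx_j\lambda}-1=\int_{|\tau|\ge R}W(\tau+i\lambda)\,(S(\tau)-1)\,d\tau.
$$
Let $\delta_0=(R-1)/3$ and $\operatorname{dist}(\lambda,[-i,i])\le\delta_0$. For $|\tau|\ge R$ we have $\operatorname{Re}(\tau+i\lambda)^2\ge\frac34(|\tau|-1-\delta_0)^2$. After increasing $A$, the last integral is at most $\frac12e^{-n}$ in modulus.

Finally, move the contour defining $E_j$ to $\operatorname{Im}\tau=-\operatorname{sgn}x_j$. For the same $\lambda$, this gives $|E_j(\lambda)|\le e^{C_An-n|x_j|}$. Since $\delta_0<1/3$, the terms with $|x_j|>J$ contribute at most $\frac12e^{-n}$ if $J$ is a sufficiently large constant. ∎

**Proposition 4.3.** *Inequality (4.1) holds for some $r\in(0,\rho)$ in each of the following cases:*

*(a) $3\kappa b\le\rho$;*

*(b) $b-1<\rho/2$;*

*(c) $b-1\le\sigma\rho$ and $\rho\le\rho_\sigma$, where $1\le\sigma<\pi/2$ and $\rho_\sigma>0$ depends only on $\sigma$.*

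*Proof.* Lemma 2.2 gives $\langle\psi(s_k),f\rangle=-\sum_j\langle\psi(s_j),h_j^{k,f}\rangle$, and therefore
$$
\|\psi(s_k)\|\le Cs_k^{-1/2}K_k\,\mathcal O.\tag{4.7}
$$
For $s_{k+1}<s\le s_k$, let $\tilde\psi(s)=e^{-(s-s_{k+1})H}\mathbf 1_{(\rho,1)}\psi(s_{k+1})$. Then $\|\psi(s)-\tilde\psi(s)\|\le Cs^{-1/2}\mathcal O$. It suffices to show that
$$
\|\tilde\psi(s)\|_{L^2(0,r)}\le C(\mathcal O+P)\quad\text{for all small }s.\tag{4.8}
$$
Indeed, since $H\ge1$, (4.8) gives, for all large $k$,
$$
P\le C\sqrt{s_k}\,\mathcal O+Cs_k(\mathcal O+P)+\|\psi(s_k)\|.
$$
We fix $k$ with $Cs_k\le\frac12$, absorb the finite quantity $P$, and use (4.7).

*Case (a).* Here $K_{k+1}=e^{2\kappa^2b^2/d_k}\le e^{2\rho^2/9d_k}$. The Davies–Gaffney estimate gives $\|\tilde\psi(s)\|_{L^2(0,r)}\le e^{-(\rho-r)^2/4d_k}\|\psi(s_{k+1})\|$. Together with (4.7), this proves (4.8) for small $r$.

*Case (b).* Choose $0<r<\rho/2-(b-1)$. Lemma 4.1 with $M=1$ gives
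$$
|\psi(s_{k+1},z)|\le CPs_{k+1}^{-2}e^{z/2s_{k+1}}\qquad(\rho\le z\le1).
$$
Apply (2.5) with $\chi=e^{-\eta z}$ and $\eta=\rho/2d_k\ge1/2s_{k+1}$. We obtain
$$
\|\tilde\psi(s)\|_{L^2(0,r)}\le CPs_{k+1}^{-2}\exp\Big(-\eta\big(\tfrac\rho2-r-(b-1)\big)\Big)\le CP.
$$

*Case (c).* By (b), we may assume that $b-1\ge\rho/2$. Choose $\sigma'\in(\sigma,\pi/2)$ and $m\in(2\sqrt2/\pi,\sqrt2/\sigma')$. Put
$$
\vartheta=1-\frac{m\sigma'}{\sqrt2}\in(0,1),\qquad r=\frac{\vartheta\rho}{3},\qquad\varepsilon=\frac{\vartheta^2}{100}.
$$
Lemma 4.2 provides $J$ and $\delta_0$, which depend only on $\sigma$.

For small $s$, let $n=\sigma'\rho/2s$ and $x_j=(s_j-s)/(\sigma'\rho s)$. For $|x_j|\le J+2$ we have $s_j/s=1+O(\rho)$. So the gaps between these points lie in $[\frac14,1]$ if $\rho_\sigma$ is small. Reorder and extend them to a sequence as in Lemma 4.2, and set
$$
\Sigma(\lambda)=\sum_{|x_j|\le J}E_j(2s^2\lambda)\,e^{-(s_j-s)\lambda}.
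$$
Then $|E_j(2s^2\xi^2)|\le e^{\varepsilon n+(\rho-3r)|v|}$ and $\Sigma(H)\psi(s)=\sum E_j(2s^2H)\psi(s_j)$. By (2.6),
$$
\|\Sigma(H)\psi(s)\|_{L^2(0,3r)}\le Cs^{-1/2}e^{\varepsilon n}\,\mathcal O.
$$

Next we apply Lemma 4.1 to $M=1-\Sigma$. Its growth condition holds because $|s_j-s|\le s/2$ for small $\rho_\sigma$. Write $X=s(u-|v|)$. On the imaginary segment of $\Gamma_s$ we have $X=0$ and $2s^2\lambda\in[-i,i]$. On the branches,
$$
2s^2\lambda=2X(X+1)\pm i(1+2X).
$$
Hence there is $X_0>0$, depending only on $\delta_0$, such that $|M|\le e^{-n}\le e^{-\rho/2s}$ when $X\le X_0$. When $X\ge X_0$, the bounds on $E_j$ give
$$
|M|\,e^{\rho/2s}\le Ce^{C_\sigma\rho(1+X^2)/s}\le Ce^{X^2/2s},
$$
provided that $\rho_\sigma$ is small. By Lemma 4.1 and (4.2), $|M(H)\psi(s)|\le Cs^{-2}P$ on $[r,3r]$. Adding the two parts, we get
$$
\|\psi(s)\|_{L^2(r,3r)}+\|\tilde\psi(s)\|_{L^2(r,3r)}\le Cs^{-2}e^{\varepsilon n}(\mathcal O+P).\tag{4.9}
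$$

It remains to remove the factor $s^{-2}e^{\varepsilon n}$. Let $\eta=r/2d_k$. Let $\chi$ be the continuous function equal to $1$ on $[0,r]$, equal to $e^{-\eta(z-r)}$ on $[r,2r]$, affine on $[2r,3r]$ and zero on $[3r,1]$. Then $\chi\tilde\psi(s)\to0$ as $s\downarrow s_{k+1}$, and (2.5) gives
$$
\frac d{ds}\|\chi\tilde\psi\|^2\le2\eta^2\|\chi\tilde\psi\|^2+2r^{-2}e^{-2\eta r}\|\tilde\psi\|^2_{L^2(2r,3r)}.
$$
By Gronwall's lemma, (4.9) and $n\le\rho/s_{k+1}$,
$$
\|\tilde\psi(s)\|_{L^2(0,r)}\le Cs_{k+1}^{-2}\exp\Big(\frac{\vartheta^2\rho}{100\,s_{k+1}}-\frac{r^2}{4d_k}\Big)(\mathcal O+P).
$$
Since $r^2/4d_k\ge\vartheta^2\rho/(36\sigma s_{k+1})$ and $36\sigma<100$, this proves (4.8). ∎

### 4.2 Failure of existence

**Proposition 4.4.** *If (4.1) holds for some $r\in(0,\rho)$, then the conclusions of Theorem 1.2(ii) hold.*

*Proof.* The admissible sets are nonempty by Lemma 2.2. Fix $f\in C_c^\infty(0,r)$.

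*Step 1: elements of $\mathcal N^\perp$ are weakly small near $0$.* For $\psi$ as in Subsection 4.1, the second derivative of $\langle\psi(s),f\rangle$ is $\langle\psi(s),H^2f\rangle$. Its first derivative is therefore bounded by $\|H^2f\|P$. By (4.1),
$$
|\langle g,(e^{-s_kH}-e^{-s_{k+1}H})f\rangle|\le C_f\,d_k\,\mathcal O.
$$
Apply the Riesz theorem in the weighted sequence space with norm $\mathcal O$. It provides $h$ such that
$$
\sum_js_j^{-1}\|h_j\|^2\le C_f^2d_k^2,\qquad \mathcal Rh=e^{-s_{k+1}H}(e^{-d_kH}f-f).
$$
The first estimate ensures that $h\in\ell^1$.

Let $p\in\mathcal N^\perp$ have adjoint states $\psi_k$. By (2.8), $|\langle\psi_k-\psi_{k+1},f\rangle|\le C_fd_k\|p\|$. Moreover $\langle\psi_k,f\rangle=\gamma_k\langle p_k,f\rangle\to0$. Summation gives $|\langle p_k,f\rangle|\le C_fs_k\|p\|$.

Since $\|e^{-s_kH}f-f\|\le s_k\|Hf\|$, the series below defines a bounded linear form on $\mathcal N^\perp$. So there is $p^f\in\mathcal N^\perp$, depending linearly on $f$, such that
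$$
\sum_k\langle p_k,e^{-s_kH}f\rangle=(p^f,p)\qquad\text{for all }p\in\mathcal N^\perp.\tag{4.10}
$$

*Step 2: the obstruction.* Let $\psi_k^f$ be the adjoint states of $p^f$, and set
$$
\mathcal Jf=e^{-\tau_0H}\big(e^{-s_0H}f-\psi_0^f\big).
$$
The linear map $\mathcal J$ is injective. Indeed, if $\mathcal Jf=0$, injectivity of the semigroup gives $\psi_k^f=e^{-s_kH}f$ for every $k$. Then $\gamma_kp^f_k\to f$, and $p^f\in\ell^2$ forces $f=0$.

Suppose that $h^*$ solves $(\mathcal P)$ for $y_0$. By (2.7), $h^*\in\mathcal N^\perp$ and $h^*-h^0\in\mathcal N$. By (2.8),
$$
(p^f,h^*)=(p^f,h^0)=-\langle\psi_0^f,e^{-\tau_0H}y_0\rangle.
$$
Using (4.10), we conclude that
$$
0=\lim_k\langle y^*(\tau_k),e^{-s_kH}f\rangle=\langle y_0,e^{-TH}f\rangle+(p^f,h^*)=\langle y_0,\mathcal Jf\rangle.
$$
Thus $y_0$ is orthogonal to the range of $\mathcal J$, which is infinite-dimensional. In particular, $\mathcal N$ is not closed.

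*Step 3: slow decay.* Suppose that $\|y(t_k)\|=O(\varepsilon_k)$ for every $h\in\mathcal F_{ad}(y_0)$. By taking differences, the same holds for every $h\in\mathcal N$ with zero initial state. Note that
$$
\|y(t)\|\le\|y(t_k)\|+\|h_k\|\qquad(t_k\le t\le t_{k+1}).\tag{4.11}
$$
Hence $\mathcal N$ is a Banach space for the norm $\|h\|+\sup_j\|y(t_j)\|$. The uniform boundedness principle gives
$$
\|y(t_k)\|\le C\varepsilon_k\Big(\|h\|+\sup_j\|y(t_j)\|\Big).
$$
We have $C\varepsilon_k\le\frac12$ for large $k$, and $\|y(t_k)\|\le C\|h\|$ for the finitely many other indices. So the supremum is at most $C\|h\|$, and $\|y(t_k)\|\le C\varepsilon_k\|h\|$ on $\mathcal N$. This estimate passes to the closure of $\mathcal N$. By (4.11), $\mathcal N$ is then closed, which contradicts Step 2. ∎

### 4.3 Proofs of Theorems 1.2 and 1.3

*Proof of Theorem 1.2.* Consider all the systems (1.1) that satisfy (1.2) and have a given value of $\rho$. Let $b_+(\rho)$ be the infimum of the numbers $b'>1$ such that they all have the forced decay property for every $b>b'$. Let $b_-(\rho)$ be the supremum of the numbers $b'$ such that they all satisfy (4.1), for some $r$, for every $b\in(1,b')$.

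Part (ii) is Proposition 4.4. If $b>b_+$, then (1.3) gives $\|y(t_k)\|\le Ce^{-cb^k}\|h\|$ on $\mathcal N$, and hence on its closure. By (4.11), $\mathcal N$ is closed, so $(\mathcal P)$ has a unique solution. This proves (i).

The conclusions of (i) and (ii) are incompatible, so $b_-\le b_+$. Proposition 3.3 gives $b_+\le C_0D^{-3}$, and Proposition 4.3(b) gives $b_-\ge1+\rho/2$. Let $c_0=\min\{\frac14,\frac1{4C_1}\}$. If $1<b<c_0/D$, then $D<\frac14$ and $3\kappa b\le\frac34\le\rho$, so Proposition 4.3(a) applies. Finally, Propositions 3.4 and 4.3(c) give the limits in (1.4). ∎

*Proof of Theorem 1.3.* Since $e^{-TH}y_0\ne0$, the optimal control $h^*$ is a nonzero element of $\mathcal N^\perp$. Its adjoint states therefore satisfy $\|\psi_k\|\ge\|\psi_0\|>0$. Split $\psi_k=e^{-d_kH}\psi_{k+1}$ at the eigenvalue level $N_k^2$. Lemmas 2.1 and 2.3 give
$$
\|\psi_0\|\le\|\psi_k\|\le CK_k\big(\|h^*_k\|+K_{k+1}^{-2}\|\psi_{k+1}\|\big)\le CK_k\|h_k^*\|+C\frac{K_k}{K_{k+1}}\|h^*\|.
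$$
The last term tends to zero. Hence $\|h_k^*\|\ge c\|\psi_0\|K_k^{-1}$ for large $k$.

On the other hand, we may replace the impulses from $\tau_k$ onward by those of Lemma 2.2. Optimality then gives $\|h_k^*\|\le CK_k\|y^*(\tau_k^-)\|$. For large $k$ and $\tau_{k-1}\le t<\tau_k$, it follows that
$$
\|y^*(t)\|\ge\|y^*(\tau_k^-)\|\ge c\|\psi_0\|K_k^{-2}\ge K_k^{-3}.
$$
Since $\log K_k\le C/(T-t)$ on this interval, the proof is complete. ∎

## 5 Conclusions and possible extensions

The ratio $b$ governs both the rate of stabilization and the minimal norm problem. For $b>b_+$, the rate of [17] is shared at the sampling times by every stabilizing control, and the minimal norm control attains exactly this order. For $b<b_-$, no rate is common to all admissible controls, and the minimal norm problem has no solution for generic data. As the control region shrinks to the degeneracy point, the change occurs at $b-1\sim\frac\pi2a^{1-\alpha/2}$, whatever the potential allowed by (1.2).

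Several questions remain open. We do not know whether $b_-(\rho)=b_+(\rho)$, and the bounds in (1.4) do not determine their growth as $\rho\to1$. We also do not know whether, for $b<b_-$, existence fails for every nonzero initial state. Finally, the proofs of the sharp constant use one-dimensional spectral theory, and its analogue for control regions in higher dimensions remains to be found.
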